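# A Short Proof of W[2]-Hardness for Categorial Grammars of Bounded Value

Claude

*Autonomous unpublished manuscript*

**Abstract**

Costa Florêncio and Fernau proved that it is W[2]-hard to decide whether a finite set of functor-argument structures is consistent with a categorial grammar that assigns at most $k$ types to each symbol. We give a short proof of this theorem that uses no unification theory. It turns a graph on $n$ vertices into $n+3$ structures over two symbols and shows that the problem is NP-hard already for $k=3$.

The construction also answers questions left open by those authors. Unless P = NP, the problem does not belong to W[2], and its variants for the sum-value and the other Hölder norms are not fixed-parameter tractable.

*Keywords:* categorial grammar, grammar induction, consistency problem, parameterized complexity, graph coloring

## 1. Introduction

We study the following consistency problem. Given a finite sample $D$ of structures and a number $k$, is there a categorial grammar with at most $k$ types per symbol that generates every structure in $D$? Kanazawa [1] showed that these grammar classes are learnable from positive data, and a learner whose hypotheses stay in the class and agree with the data has to find such a grammar.

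The main theorem of Costa Florêncio and Fernau [2, Theorem 19] (see also [3]) states that the problem is W[2]-hard with parameter $k$. Their reduction starts from HITTING SET and uses an alphabet that grows with the input. It encodes vertices by pairwise non-unifiable types and combines four devices: padding, forced repetition of primitive types, a selection gadget and overlapping types. Its analysis rests on the general forms and unification results of Buszkowski and Penn [4].

Our proof needs one gadget of constant size. Three structures use up the three types available to a symbol $\mathtt{x}$, and the three types of a second symbol $\mathtt{a}$ then act as the colors of a graph. The only fact about grammars that we use is the definition of the two application rules. The only outside result, apart from the standard W[2]-completeness of HITTING SET, is the NP-completeness of 3-COLORABILITY.

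The complete proof is in Section 4.2. Section 4.3 gives an independent short reduction for readers who want to start directly from HITTING SET and keep the value of $k$, as in [2]. Section 5 settles open questions from [2].

*Earlier work.* NP-hardness of the problem is due to Costa Florêncio [5, 6]. According to [2], the reductions in [6] start from VERTEX COVER, carry the size of the cover over to $k$, and include the case of three symbols. The abstract of [5] states that consistent learning is NP-hard for each of the $k$-valued classes except one. (We rely on these two accounts of [5, 6].) NP-hardness of the decision problem for any fixed $k$ implies W[2]-hardness, so we claim no priority for hardness at a fixed max-value as such. Our contribution is the proof, together with its consequences in Section 5.

Two ideas are borrowed. Using up the types of a symbol is a form of the padding in [2]. The encoding of a graph by a partial matrix, with one value on the diagonal and another at the edges, is familiar from Peeters [7]. Ganian et al. [8] use it for the problem of completing a matrix to one with few distinct rows; see also [9]. What we add is a way to express all three kinds of matrix entry with a single symbol.

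## 2. Categorial Grammars—Definitions

Our notation agrees with [1, 2]. *Types* are the terms built from primitive types, among them a distinguished type $t$, by means of two binary operators, written $B/A$ and $A\backslash B$. The outermost operator of a non-primitive type is its *main operator*. *Structures* are the terms built from the symbols of a finite alphabet $\Sigma$ by means of the binary operators $\mathtt{fa}$ and $\mathtt{ba}$.

**Def. 1** *A* grammar *$G$ assigns a finite, possibly empty, set $G(y)$ of types to each $y\in\Sigma$. Forward and backward application extend this assignment to structures:*

$$
\begin{aligned}
G(\mathtt{fa}(s,r))&=\{B \mid B/A\in G(s)\text{ for some }A\in G(r)\},\\
G(\mathtt{ba}(r,s))&=\{B \mid A\backslash B\in G(s)\text{ for some }A\in G(r)\}.
\end{aligned}
$$

*The* structure language *of $G$ is $\mathrm{FL}(G)=\{s\mid t\in G(s)\}$. The grammar is* consistent *with a set $D$ of structures if $D\subseteq \mathrm{FL}(G)$.*

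A grammar is *$k$-max-valued* if $|G(y)|\le k$ for all $y\in\Sigma$, and *$k$-sum-valued* if $\sum_{y\in\Sigma}|G(y)|\le k$.

For a symbol $\mathtt{a}$ with several arguments we abbreviate

$$
\begin{aligned}
\mathtt{a}[r_1,\dots,r_n]&=\mathtt{fa}(\cdots\mathtt{fa}(\mathtt{fa}(\mathtt{a},r_1),r_2)\cdots,r_n),\\
\langle A_1,\dots,A_n\rangle&=(\cdots((t/A_n)/A_{n-1})\cdots)/A_1 .
\end{aligned}
$$

Applying the rule for $\mathtt{fa}$ a total of $n$ times shows that $\mathtt{a}[r_1,\dots,r_n]\in\mathrm{FL}(G)$ if and only if $G(\mathtt{a})$ contains a type $\langle A_1,\dots,A_n\rangle$ with $A_i\in G(r_i)$ for all $i$. We say that such a type *serves* the structure, and we call $A_i$ its $i$th *entry*.

## 3. Complexity Notions

An instance of $\mathcal{FL}_{k\text{-MAX-VAL}}$-CONSISTENCY consists of a finite set $D$ of structures and the parameter $k$. The question is whether some $k$-max-valued grammar is consistent with $D$. The problem $\mathcal{FL}_{k\text{-SUM-VAL}}$-CONSISTENCY asks the same for $k$-sum-valued grammars.

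As in [2], a *parameterized reduction* is a polynomial-time many-one reduction in which the new parameter is a function of the old one. We use the following textbook facts.

- 3-COLORABILITY is NP-complete [10]. It asks whether the vertices of a simple graph can be colored with at most three colors so that adjacent vertices get different colors.
- HITTING SET is W[2]-complete with parameter $k$ [11]. It asks whether some set of at most $k$ vertices meets every edge of a given hypergraph. It clearly belongs to NP.
- FPT $\subseteq$ W[2], and every problem in W[2] is solvable in polynomial time for each fixed value of its parameter [11]. This is needed only for Corollary 8.

## 4. Complexity Results

### *4.1. Explanation of the construction*

Suppose that $\mathtt{x}$ has exactly the types $t$, $t/t$ and $t\backslash(t/t)$. Then $\mathtt{fa}(\mathtt{x},\mathtt{x})$ has only the type $t$, and $\mathtt{ba}(\mathtt{x},\mathtt{x})$ has only the type $t/t$, while $\mathtt{x}$ itself has both. As arguments of $\mathtt{a}$, these three structures can therefore be read as "yes", "no" and "either".

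A type of $\mathtt{a}$ lists, vertex by vertex, who belongs to one color class. Each vertex asks for a class that says "yes" to itself and "no" to its neighbors. Appendix A contains an example.

### *4.2. The construction*

**Def. 2** *Let $H$ be a simple graph with vertices $1,\dots,n$, where $n\ge1$. Put $p=\mathtt{fa}(\mathtt{x},\mathtt{x})$ and $q=\mathtt{ba}(\mathtt{x},\mathtt{x})$. For each vertex $v$, let*

$$
s_v=\mathtt{a}[m_{v1},\dots,m_{vn}],\qquad\text{where}\quad
m_{vu}=\begin{cases}
p&\text{if }u=v,\\
q&\text{if }u\text{ is adjacent to }v,\\
\mathtt{x}&\text{otherwise.}
\end{cases}
$$

*The sample for $H$ is $D(H)=\{\mathtt{x},\ p,\ \mathtt{fa}(q,\mathtt{x}),\ s_1,\dots,s_n\}$.*

**Lem. 3** *$H$ is 3-colorable if and only if some 3-max-valued grammar is consistent with $D(H)$.*

**Proof.** Take a 3-coloring of $H$, and let $G(\mathtt{x})=\{t,\ t/t,\ t\backslash(t/t)\}$. Then $p$ has the type $t$ and $q$ has the type $t/t$, so the first three structures of $D(H)$ are in $\mathrm{FL}(G)$. For each color $c$, give $\mathtt{a}$ the type $\langle A_1,\dots,A_n\rangle$ in which $A_u=t$ if $u$ has color $c$, and $A_u=t/t$ otherwise. This type serves $s_v$ for every vertex $v$ of color $c$. Indeed, $A_v=t\in G(p)$, every neighbor $u$ of $v$ has $A_u=t/t\in G(q)$, and all entries lie in $G(\mathtt{x})$.

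Conversely, let $G$ be 3-max-valued and consistent with $D(H)$. The structures $\mathtt{x}$, $p$ and $\mathtt{fa}(q,\mathtt{x})$ have the type $t$. By Definition 1, they force $\mathtt{x}$ to have types of the respective forms

$$t,\qquad t/A,\qquad B\backslash(t/C).$$

These three types are distinct, so $\mathtt{x}$ has no others. Hence $G(p)=\{t\}$ and $G(q)=\{t/C\}$.

Color each vertex $v$ with a type of $\mathtt{a}$ that serves $s_v$. This uses at most three colors. If $u$ and $v$ are adjacent, then $m_{vv}=p$ and $m_{uv}=q$. So the $v$th entry is $t$ in the color of $v$ and $t/C$ in the color of $u$, and the two colors differ. □

**Thm. 4** $\mathcal{FL}_{k\text{-MAX-VAL}}$-CONSISTENCY *is* W[2]*-hard. Moreover, it is* NP*-hard for $k=3$ and $|\Sigma|=2$.*

**Proof.** The sample $D(H)$ has $O(n^2)$ nodes and is computable in polynomial time, so Lemma 3 gives the second claim. Since HITTING SET is in NP, it therefore reduces in polynomial time to instances of the form $(D,3)$. The new parameter is constant, so this is a parameterized reduction. □

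### *4.3. A parameter-preserving variant*

Theorem 4 is now proved. Its proof reaches HITTING SET through NP-completeness, and the following reduction shows that this step can be avoided. It keeps two ideas from [2], padding and the chain of equalities behind overlapping types. The point at which the chain breaks already names a vertex, which makes vertex codes and a selection gadget unnecessary.

**Prop. 5** HITTING SET *reduces in polynomial time to* $\mathcal{FL}_{k\text{-MAX-VAL}}$-CONSISTENCY*, over an unbounded alphabet, with the same value of $k$.*

**Proof.** Let the vertices be $1,\dots,n$. Setting trivial instances aside, assume that $1\le k\le n$ and that no edge is empty. For an edge $e$ and $0\le i\le n$, write $e(i)=|e\cap\{1,\dots,i\}|$. Besides $\mathtt{a}$ and $\mathtt{x}$, take symbols $\mathtt{y}_{e,j}$ for all edges $e$ and $0\le j\le|e|$, and put $r_{e,j}=\mathtt{fa}(\mathtt{y}_{e,j},\mathtt{x})$. The sample contains:

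1. for each symbol $y=\mathtt{y}_{e,j}$, the first $k-1$ terms of the sequence $y,\ \mathtt{ba}(\mathtt{x},y),\ \mathtt{ba}(\mathtt{x},\mathtt{ba}(\mathtt{x},y)),\dots$;
2. for each edge $e$, the structures $r_{e,0}$ and $\mathtt{fa}(r_{e,|e|},\mathtt{x})$;
3. for each edge $e$, the structure $s_e=\mathtt{a}[r_{e,e(0)},r_{e,e(1)},\dots,r_{e,e(n)}]$.

Let $S$ be a hitting set with $|S|\le k$, and choose $h_e\in S\cap e$ for each edge $e$. Give $\mathtt{x}$ the type $t$. Give $\mathtt{y}_{e,j}$ the first $k-1$ of the types $t,\ t\backslash t,\ t\backslash(t\backslash t),\dots$, and also the type $B/t$, where $B=t$ if $j<e(h_e)$ and $B=t/t$ otherwise. Since $0<e(h_e)\le|e|$, this generates the structures in items 1 and 2.

For each $h\in S$, give $\mathtt{a}$ the type $\langle A_0,\dots,A_n\rangle$ with $A_i=t$ for $i<h$ and $A_i=t/t$ for $i\ge h$. Since $h_e\in e$, we have $e(i)<e(h_e)$ exactly when $i<h_e$. So the type for $h_e$ serves $s_e$.

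Conversely, let $G$ be $k$-max-valued and consistent with the sample. By item 1, each $\mathtt{y}_{e,j}$ has a type of the form $B_1\backslash(\cdots(B_l\backslash t)\cdots)$ for every $l$ with $0\le l\le k-2$. These $k-1$ types are distinct, which leaves at most one type with main operator $/$. Hence each $r_{e,j}$ has at most one type.

Let $\langle A_0,\dots,A_n\rangle$ serve $s_e$. Item 2 gives $A_0=t\ne A_n$. Let $h\ge1$ be the least index with $A_h\ne t$. Then $A_{h-1}\neq A_h$, so $r_{e,e(h-1)}\ne r_{e,e(h)}$, which means that $h\in e$. The index $h$ depends only on the serving type, and $\mathtt{a}$ has at most $k$ types. These indices therefore form a hitting set of size at most $k$. □

## 5. *k*-Sum-Value Problems and Hölder Norms

Section 8 of [2] leaves open whether the sum-value problem is in FPT. Under a bound on the sum, a grammar could save types on $\mathtt{a}$ and spend them on $\mathtt{x}$. We use three copies of $\mathtt{x}$, so that one copy must go without extra types.

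**Thm. 6** $\mathcal{FL}_{k\text{-SUM-VAL}}$-CONSISTENCY *is* NP*-hard for $k=12$ and $|\Sigma|=4$.*

**Proof.** For $j=1,2,3$, define $p_j$, $q_j$ and $m^j_{vu}$ as in Definition 2, with a symbol $\mathtt{x}_j$ in place of $\mathtt{x}$. The sample consists of the nine structures $\mathtt{x}_j$, $p_j$, $\mathtt{fa}(q_j,\mathtt{x}_j)$ and, for each vertex $v$, the structure

$$\mathtt{a}[m^1_{v1},\dots,m^1_{vn},\ m^2_{v1},\dots,m^2_{vn},\ m^3_{v1},\dots,m^3_{vn}].$$

If $H$ is 3-colorable, take the grammar from Lemma 3, give each $\mathtt{x}_j$ the types of $\mathtt{x}$, and repeat the list of entries in each type of $\mathtt{a}$ three times. The result is consistent and 12-sum-valued.

Conversely, any consistent grammar gives at least three types to each $\mathtt{x}_j$ and at least one to $\mathtt{a}$. If it is 12-sum-valued, then $\mathtt{a}$ has at most three types and some $\mathtt{x}_j$ has exactly three. The converse argument of Lemma 3, applied to the $j$th block of arguments, yields a 3-coloring. □

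More generally, [2] considers grammars for which the Hölder norm $\|(|G(y)|)_{y\in\Sigma}\|_\rho$ is at most $k$, and leaves open whether the corresponding consistency problems are NP-hard. The cases $\rho=1$ and $\rho=\infty$ are the sum-value and the max-value. Over one symbol, all these norms coincide.

**Thm. 7** *For every $1\le\rho\le\infty$, the consistency problem for structures and grammars of $\rho$-norm at most $k$ is* NP*-hard for $k=13$ and $|\Sigma|=1$.*

**Proof.** Encode the four symbols of Theorem 6 by structures over one symbol $\mathtt{z}$, and attach a pattern of types to each:

| Symbol $y$ | Code $\bar y$ | Pattern |
|---|---|---|
| $\mathtt{a}$ | $\mathtt{fa}(\mathtt{fa}(\mathtt{z},\mathtt{z}),\mathtt{z})$ | $(B/A)/A'$ |
| $\mathtt{x}_1$ | $\mathtt{fa}(\mathtt{ba}(\mathtt{z},\mathtt{z}),\mathtt{z})$ | $A'\backslash(B/A)$ |
| $\mathtt{x}_2$ | $\mathtt{ba}(\mathtt{z},\mathtt{fa}(\mathtt{z},\mathtt{z}))$ | $(A\backslash B)/A'$ |
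| $\mathtt{x}_3$ | $\mathtt{ba}(\mathtt{z},\mathtt{ba}(\mathtt{z},\mathtt{z}))$ | $A'\backslash(A\backslash B)$ |

By Definition 1, $B\in G(\bar y)$ if and only if the pattern of $y$ belongs to $G(\mathtt{z})$ for some $A,A'\in G(\mathtt{z})$.

Given a sample $D$ over the four symbols, form $\bar D$ by replacing each symbol with its code and adding the structure $\mathtt{z}$. Given a grammar $G$ over $\{\mathtt{z}\}$, define a grammar over the four symbols by $G^*(y)=G(\bar y)$. By induction, every structure has the same types under $G^*$ as its encoding has under $G$. Thus $G$ is consistent with $\bar D$ if and only if $t\in G(\mathtt{z})$ and $G^*$ is consistent with $D$.

Suppose that $G$ is consistent with $\bar D$ and $|G(\mathtt{z})|\le13$. Each type of $\mathtt{z}$ matches at most one pattern, and it then determines $B$. The type $t$ matches none. Hence $G^*$ is 12-sum-valued and consistent with $D$.

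Conversely, let $K$ be 12-sum-valued and consistent with $D$. Give $\mathtt{z}$ the type $t$ and, for each $y$ and each $B\in K(y)$, the pattern of $y$ with $A=A'=t$. The resulting grammar $G$ has $|G(\mathtt{z})|\le13$ and $G^*=K$, so it is consistent with $\bar D$. The claim now follows from Theorem 6. □

**Cor. 8** *For every Hölder norm, including the max-value and the sum-value, the consistency problem for structures is* W[2]*-hard. Unless* P = NP*, it belongs neither to* FPT *nor to* W[2]*.*

**Proof.** Hardness follows from Theorem 7 as in the proof of Theorem 4. Membership in W[2] would give a polynomial-time algorithm for $k=13$. □

## 6. Conclusions and Future Research

The hardness theorem of Costa Florêncio and Fernau follows from a sample with three fixed structures and one structure per vertex of a graph. Table 1 collects the bounds obtained from this sample. Corollary 8 also shows that the membership in W[2] sought in [2, Section 11] fails unless P = NP.

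| Measure of the grammar | Bound $k$ | Symbols | Result |
|---|---|---|---|
| max-value | 3 | 2 | Theorem 4 |
| sum-value | 12 | 4 | Theorem 6 |
| any Hölder norm | 13 | 1 | Theorem 7 |

Table 1: Fixed values for which consistency with a sample of structures is NP-hard.

We have not tried to optimize these constants. It would be interesting to determine, for each norm and each alphabet size, the least $k$ for which the problem is NP-hard.

## References

[1] M. Kanazawa, Learnable Classes of Categorial Grammars, CSLI Publications, 1998.

[2] C. Costa Florêncio, H. Fernau, On families of categorial grammars of bounded value, their learnability and related complexity questions, Theoretical Computer Science 452 (2012) 21–38.

[3] C. Costa Florêncio, H. Fernau, Finding consistent categorial grammars of bounded value: a parameterized approach, in: Language and Automata Theory and Applications, LATA, volume 6031 of *LNCS*, Springer, 2010, pp. 202–213.

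[4] W. Buszkowski, G. Penn, Categorial grammars determined from linguistic data by unification, Studia Logica 49 (1990) 431–454.

[5] C. Costa Florêncio, Consistent identification in the limit of any of the classes $k$-valued is NP-hard, in: Logical Aspects of Computational Linguistics, LACL, volume 2099 of *LNCS*, Springer, 2001, pp. 125–138.

[6] C. Costa Florêncio, Learning Categorial Grammars, Ph.D. thesis, Universiteit Utrecht, 2003.

[7] R. Peeters, Orthogonal representations over finite fields and the chromatic number of graphs, Combinatorica 16 (1996) 417–431.

[8] R. Ganian, I. Kanj, S. Ordyniak, S. Szeider, Parameterized algorithms for the matrix completion problem, arXiv:1804.03423, 2018.

[9] E. Eiben, R. Ganian, I. Kanj, S. Ordyniak, S. Szeider, The parameterized complexity of clustering incomplete data, arXiv:1911.01465, 2019.

[10] M. R. Garey, D. S. Johnson, L. Stockmeyer, Some simplified NP-complete graph problems, Theoretical Computer Science 1 (1976) 237–267.

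[11] R. G. Downey, M. R. Fellows, Parameterized Complexity, Springer, 1999.

## Appendix A. Example of the construction

**Ex. 9** *Let $H$ consist of the triangle on $1,2,3$ and the edge $\{3,4\}$. Besides $\mathtt{x}$, $p$ and $\mathtt{fa}(q,\mathtt{x})$, the sample $D(H)$ contains*

$$
s_1=\mathtt{a}[p,q,q,\mathtt{x}],\quad
s_2=\mathtt{a}[q,p,q,\mathtt{x}],\quad
s_3=\mathtt{a}[q,q,p,q],\quad
s_4=\mathtt{a}[\mathtt{x},\mathtt{x},q,p].
$$

*The color classes $\{1,4\}$, $\{2\}$ and $\{3\}$ give the grammar*

$$
\begin{array}{lcl}
\mathtt{x}&\mapsto& t,\quad t/t,\quad t\backslash(t/t),\\
\mathtt{a}&\mapsto& \langle t,\ t/t,\ t/t,\ t\rangle,\quad \langle t/t,\ t,\ t/t,\ t/t\rangle,\quad \langle t/t,\ t/t,\ t,\ t/t\rangle .
\end{array}
$$

*The first type of $\mathtt{a}$ serves $s_1$ and $s_4$, the second serves $s_2$, and the third serves $s_3$.*
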